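# An Exact Ceiling on Cross-Task Agreement for Independent High-Dimensional PAVE Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter Vector (PAVE) specifications place each task on one hypersphere per auxiliary model, and recent work transfers model comparisons between tasks that are close on these spheres. We ask how reliable this transfer can be when the views are jointly isotropic and the order labels are conditionally independent given the views. Let $d$ be the smallest dimension, and suppose two tasks have nonnegative cosine similarities with maximum $\rho$. We prove that if $\rho\ge C/d^2$, for an absolute constant $C$, the tasks disagree on a model pair with probability at least $(1-\delta^2)\arccos(\rho)/\pi$, where $\delta$ is the ordering bias. The bound has no error term, needs no smoothness, and does not depend on the number of auxiliaries. Its only nonconstant extremizers are linear order rules. The threshold has the optimal order, since a quartic rule violates the bound for $\rho\le(3-o(1))/d^2$. For antipodally odd rules in sufficiently high dimension, no threshold is needed. Hemispheres therefore solve the antipodal grasshopper problem at every acute angle in high dimension, although they fail at almost every acute angle on the two-sphere.

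## 1 Introduction

A task on which candidate language models have already been evaluated is useful for a new task only if the two tend to order the candidates alike. *Complementary PAVE Specifications for Characterizing and Identifying LLM Capabilities* (Anonymous, 2026) studies this tendency through the probability $p(\rho)$ that two tasks with PAVE cosine similarity $\rho$ agree on a model pair. Under isotropy and conditional independence, that paper shows that $p$ is approximately nondecreasing on $[0,1]$. Its Appendix F.7 also gives the ceiling

$$p(\rho)\le \frac{1+\delta^2+(R-\delta^2)\rho}{2}+\varepsilon. \tag{1}$$

Here $\delta$ is the mean order label, $R\le1$ is the mean square of the expected label given the PAVE, and $\varepsilon$ is an approximation error.

That analysis leaves open whether (1) is optimal at interior similarities. Moreover, $\varepsilon$ is finite only if the expected label lies in the Sobolev space $H^1$. This excludes every nonconstant deterministic rule, including the comparison rule of PAVE itself. The bound also concerns a single auxiliary, whereas the paper's empirical finding is that auxiliaries complement one another. Could an ordering that depends on many views transfer better than any ordering that depends on one?

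For independent high-dimensional views with $\rho\ge C/d^2$, we show that the best chance-corrected agreement is $(2/\pi)\arcsin\rho$, however many views there are. This is the value in Borell's Gaussian inequality (Borell, 1985). Existing comparisons between a fixed angle on the sphere and smoother noise models carry additive errors (Mossel & Neeman, 2015; Guruswami & Li, 2025), and the exact statement is false on the two-sphere (Chistikov et al., 2020).

We make three contributions:

- We prove an exact lower bound on disagreement for any number of jointly isotropic views with $\rho\ge C/d^2$, with its equality cases and a stability estimate (Section 3.1).
- We construct a rule showing that the order $d^{-2}$ cannot be improved (Section 3.2).
- Under the same assumptions, we derive an attained ceiling on the expected Kendall correlation between a target and a reference task (Section 3.3).

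## 2 Combining Views

### 2.1 Products of PAVE Hyperspheres

**Setup.** Fix a model pair and $l\ge1$ auxiliaries with dimensions $d_a\ge3$, and let $d=\min_a d_a$. A task $t$ has an order label $\sigma(t)\in\{-1,+1\}$ and a tuple of normalized PAVEs

$$\boldsymbol q_t\in\Omega=\mathbb S^{d_1-1}\times\dots\times\mathbb S^{d_l-1}.$$

Two random tasks $t,t'$ have alignments $\rho_a=\langle\boldsymbol q_{a,t},\boldsymbol q_{a,t'}\rangle$, collected in $\boldsymbol\rho$.

**Assumption (I)** (Joint isotropy). The law of $(\boldsymbol q_t,\boldsymbol q_{t'})$ is unchanged when the same element of $\prod_aO(d_a)$ is applied to both tasks.

**Assumption (CI)** (Conditional independence). Given both tuples, the labels are independent with means $m(\boldsymbol q_t)$ and $m(\boldsymbol q_{t'})$, for a measurable *propensity* $m:\Omega\to[-1,1]$.

For $l=1$ these are the assumptions of Anonymous (2026). For $l>1$, (I) makes the views of one task independent, and $m$ may combine them arbitrarily. We write $\delta=\mathbb E m$.

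The group in (I) acts transitively on pairs with given alignments. Averaging over it gives the version of the conditional agreement probability that we use throughout:

$$p(\boldsymbol\rho)=\tfrac12\big(1+\mathbb E[m(x)m(y)]\big). \tag{2}$$

In (2), the pairs $(x_a,y_a)$ are independent, and each is uniform among pairs with inner product $\rho_a$.

### 2.2 Linear Order Rules

**Definition 2.1.** A *linear rule* is a function $h(x)=\operatorname{sign}\sum_a\langle v_a,x_a\rangle$ with the vectors $v_a$ not all zero. It *uses* view $a$ if $v_a\ne0$. We write $\operatorname{dist}(m)$ for the $L^1$ distance from $m$ to the set of linear rules.

PAVE's own comparison is a linear rule in one view, with $v_a$ the difference of two normalized model PAVEs.

**Example 2.2.** Suppose $m=\operatorname{sign}Z$ is a linear rule and all views it uses have alignment $\cos\theta$. In these views write $y_a=x_a\cos\theta+x_a'\sin\theta$, where $(x_a,x_a')$ is a uniform orthonormal pair. Rotating all these pairs in their planes by a common angle preserves their law. Hence $(Z(x),Z(x'))$ has a uniformly distributed direction in $\mathbb R^2$, and $p=1-\theta/\pi$.

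## 3 Theoretical Analysis

### 3.1 The Ceiling on Pairwise Agreement

**Theorem 3.1** (Exact lower bound on disagreement). *There are absolute constants $C_0,c_0>0$ with the following property. Assume (I) and (CI). Let $\boldsymbol\rho\in[0,1)^l$, $\rho=\max_a\rho_a>0$, and $\theta=\arccos\rho$. Suppose that either*

*(a) $\rho d^2\ge C_0$, or*

*(b) $d\ge C_0$ and $m(-x)=-m(x)$ almost everywhere.*

*Then*

$$1-p(\boldsymbol\rho)\ \ge\ (1-\delta^2)\,\frac{\theta}{\pi}\,\big(1+c_0\,\rho\operatorname{dist}(m)^2\big). \tag{3}$$

*If $|\delta|<1$, then $1-p(\boldsymbol\rho)=(1-\delta^2)\theta/\pi$ if and only if $m$ is almost everywhere a linear rule that uses only views with $\rho_a=\rho$.*

The proof is in Appendix B. Dropping the last factor of (3) gives

$$p(\boldsymbol\rho)\le\frac{1+\delta^2+(1-\delta^2)\frac2\pi\arcsin\rho}{2}. \tag{4}$$

For deterministic rules, where $R=1$, this replaces $\rho$ in (1) by the smaller quantity $(2/\pi)\arcsin\rho$ and removes the error term. At $\rho=0.6$ and $\delta=0$, the attained ceiling is about $0.705$, while (1) allows $0.8$ even if $\varepsilon$ is ignored. For smooth propensities with small $R$, (1) can still be the better bound.

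Case (b) with $l=1$ covers the *antipodal grasshopper problem*. Among sets containing one point of each antipodal pair, this problem asks which is most likely to retain a random point after a jump through angle $\theta$. For $d\ge C_0$ and every $\theta\in(0,\pi/2)$, hemispheres are the only optimizers up to null sets.

**Idea of the proof.** A comparison with Gaussian space shows that any counterexample is close to a linear rule. It cannot finish the proof, because linear rules attain equality and leave no room for an additive error. We therefore expand around a best-fitting linear rule. An estimate on thin slabs around its decision boundary makes every error small relative to the first-order loss, uniformly in $l$. A chaining argument then handles small angles.

### 3.2 Failure Near Orthogonality

**Proposition 3.2** (The threshold has order $d^{-2}$). *Let $l=1$ and $0<\epsilon<3$. For all sufficiently large $d$, the propensity*

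$$m(x)=\operatorname{sign}\sum_{j\le d/2}\operatorname{Re}\,(x_{2j-1}+ix_{2j})^4$$

*has $\delta=0$ and satisfies $p(\rho)>1-\arccos(\rho)/\pi$ for all $0\le\rho\le(3-\epsilon)/d^2$.*

Here $x_1,\dots,x_d$ are the coordinates in the single view. Quartic harmonics retain a correlation of about $3/d^2$ between orthogonal points, while linear harmonics have correlation $\rho$. Appendix B.7 gives the proof.

### 3.3 Consequences for Rankings

**Corollary 3.3.** *Consider $n\ge2$ candidates with tie-free rankings. Assume (I), and (CI) for every pair, and let $B$ be the average of $\delta_{ij}^2$ over pairs. If $\boldsymbol\rho\in[0,1)^l$ and $\rho d^2\ge C_0$, the Kendall correlation between the two tasks' rankings satisfies*

$$\mathbb E[\tau\mid\boldsymbol\rho]\le B+(1-B)\tfrac2\pi\arcsin\rho.$$

*Equality holds, with $B=0$, when the true scores are the cosine similarities to $n$ distinct normalized model PAVEs in a view with $\rho_a=\rho$.*

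*Proof.* The conditional mean of $\tau$ is the average of $2p_{ij}-1$. Apply (4) and Example 2.2. □

The corollary limits what is gained by copying one reference task's ranking. It does not bound the accuracy of reference-guided multi-auxiliary voting (RG-MAV), which also uses model PAVEs and pools several references.

## 4 Conclusion

For jointly isotropic views with $\rho\ge C_0/d^2$, the best chance-corrected agreement is determined by the best-aligned view, and the comparison rule of PAVE attains it. Our proof is by contradiction and does not compute $C_0$, so it does not certify any particular auxiliary dimension. We also leave open the best constant in the threshold and the optimum at a prescribed nonzero bias.

## A Related Work

**Gaussian and spherical noise stability.** Borell (1985) proved that half-spaces maximize Gaussian noise stability. Mossel & Neeman (2015) proved the robust form that we use. Their Theorem 1.11 is the closest spherical result. It treats two sets of arbitrary volumes on one sphere at a fixed inner product, but resolves deficits only down to $d^{-1/2}\log d$. They refer to Baernstein & Taylor (1976) for the extremality of caps. That inequality requires a kernel monotone in the inner product, so it does not cover a single inner product. Klartag & Regev (2011) analyzed orthogonal pairs, and Guruswami & Li (2025) compared the fixed-angle operator with the Poisson semigroup up to $O_\rho(1/d)$. Lemma B.1 starts from the same integral formula as these two works.

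**The grasshopper problem.** Kent & Pitalúa-García (2014) showed that hemispheres are optimal antipodal sets at the angles $\pi/q$, for integers $q\ge2$. Chistikov et al. (2020) showed that on $\mathbb S^2$ they are optimal at no other acute angle, and Llamas et al. (2026) study the optimizers there numerically. For the Euclidean problem with short jumps, Llamas et al. (2023) give evidence that symmetry returns above dimension two. Our chaining step adapts the subadditivity argument of Kent & Pitalúa-García (2014) and Kindler & O'Donnell (2012).

**Local analysis of extremizers.** Combining a qualitative global step with a local spectral gap is the strategy of Bianchi & Egnell (1991), applied to sets by Christ (2017). Measuring distance from a half-space by a first-moment deficit follows Eldan (2015). Heilman (2021) studies second variations of Gaussian noise stability. What is needed here is a local estimate for the fixed-angle operator that is uniform over all products of high-dimensional spheres.

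## B Proofs

We first estimate the eigenvalues of the agreement operator and couple the spheres to Gaussian space. We then prove the slab estimates, reduce to a neighborhood of a linear rule, and establish the inequality there.

### B.1 Notation

Assume $d\ge20$. The constants $c,C>0$ are absolute, and $C_K$ depends only on $K$. None depends on $l$. For functions, $\langle f,g\rangle=\mathbb E[fg]$.

Let $T_{\boldsymbol t}f(x)=\mathbb E[f(y)\mid x]$ for the pair in (2) with alignments $\boldsymbol t$. Define

$$\kappa=\tfrac2\pi\arcsin\rho=1-\tfrac{2\theta}{\pi},\qquad Q_{\boldsymbol t}(f)=\langle f,T_{\boldsymbol t}f\rangle-(1-\kappa)(\mathbb Ef)^2,\qquad \mathcal D=\kappa-Q_{\boldsymbol\rho}(m).$$

By (2),

$$1-p(\boldsymbol\rho)-(1-\delta^2)\theta/\pi=\mathcal D/2. \tag{5}$$

A *unit form* is a function $Z=\sum_a\alpha_az_a$, where $z_a=\sqrt{d_a}\langle v_a,x_a\rangle$, $\|v_a\|=1$, $\alpha_a\ge0$, and $\sum_a\alpha_a^2=1$. These are exactly the linear functions with $\|Z\|_2=1$.

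### B.2 Classical Facts

**F1. Harmonic decomposition** (Müller, 1966). Each $f\in L^2(\Omega)$ is an orthogonal sum of components $f_{\boldsymbol k}$ that are spherical harmonics of degree $k_a$ in $x_a$. Put $|\boldsymbol k|=\sum_ak_a$ and $\Pi_kf=\sum_{|\boldsymbol k|=k}f_{\boldsymbol k}$. The operator $T_{\boldsymbol t}$ multiplies $f_{\boldsymbol k}$ by

$$\lambda_{\boldsymbol k}(\boldsymbol t)=\mathbb E\prod_a\zeta_a^{k_a},\qquad\zeta_a=t_a+i\sqrt{1-t_a^2}\,\xi_a,$$

where the $\xi_a$ are first coordinates of independent uniform points on $\mathbb S^{d_a-2}$. A coordinate $\xi$ on $\mathbb S^{n-1}$ has density proportional to $(1-\xi^2)^{(n-3)/2}$. Thus $\mathbb E\xi^{2j}=\prod_{r=0}^{j-1}\frac{2r+1}{n+2r}$, and $\mathbb E(1-\xi^2)^{-5}\le C$ for $n\ge19$.

**F2. Integration by parts.** Let $\Gamma(u,v)=\sum_a\langle\nabla_au,\nabla_av\rangle/(d_a-1)$, with spherical gradients, and $\Gamma(u)=\Gamma(u,u)$. For linear $Z$ and $F\in W^{1,1}(\Omega)$, we have $\mathbb E\Gamma(Z,F)=\mathbb E[ZF]$. Since $k(k+d_a-2)\le k^2(d_a-1)$,

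$$\|u\|_H^2:=\mathbb Eu^2+\mathbb E\Gamma(u)\le\sum_k(1+k^2)\|\Pi_ku\|_2^2.$$

**F3. Gaussian polynomials** (Janson, 1997). A homogeneous harmonic polynomial of degree $k$ lies in the $k$th Wiener chaos. Polynomials of degree at most $K$ satisfy $\|F\|_4\le3^{K/2}\|F\|_2$. The orthonormal Hermite polynomials satisfy $H_1(0)=0$ and $\sum_i\rho^iH_i(0)^2=1/\sin\theta$.

**F4. Borell's inequality and its robustness.** Let $G$ be standard Gaussian in $\mathbb R^N$ and $F:\mathbb R^N\to[-1,1]$. Write $V_k(F)$ for the squared norm of the $k$th chaos component, and $S_r(F)=\sum_{k\ge1}r^kV_k(F)$. If $\operatorname{sign}(G_1-t)$ has the same mean as $F$, then for $0<r\le1$,

$$S_r(F)\le S_r(\operatorname{sign}(G_1-t))=\frac2\pi\int_0^{\arcsin r}e^{-t^2/(1+\sin\phi)}\,d\phi.$$

The inequality is due to Borell (1985). The identity follows by differentiating the bivariate normal distribution function in $r$.

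Now fix $r\in(0,1)$. If $\mathbb EF=0$ and $S_r(F)\ge\frac2\pi\arcsin r-\epsilon$, then the $L^1$ distance from $F$ to the set of $\pm1$-valued half-space functions tends to zero with $\epsilon$, uniformly in $N$ (Mossel & Neeman, 2015, Corollary 1.9).

**F5. Unimodality** (Wintner, 1938). A sum $X$ of independent symmetric unimodal variables is symmetric unimodal, so $t\mapsto\Pr(|X|<t)$ is concave on $(0,\infty)$. If also $\operatorname{Var}X\le2$, Chebyshev's inequality at $t=2$ gives $\Pr(|X|<t)\ge\frac14\min(t,2)$.

### B.3 Comparison with Gaussian Space

**Lemma B.1** (Eigenvalues). *There are numbers $\epsilon_d\to0$ such that, for all $\boldsymbol k\ne0$ and $\boldsymbol t\in[0,\sqrt3/2]^l$,*

$$|\partial_a\lambda_{\boldsymbol k}(\boldsymbol t)-\partial_a\boldsymbol t^{\boldsymbol k}|\le\epsilon_d|\boldsymbol k|^{-3}, \tag{6}$$

*where $\boldsymbol t^{\boldsymbol k}=\prod_at_a^{k_a}$. Moreover, $\lambda_{\boldsymbol k}(0)\le Cd^{-2}|\boldsymbol k|^{-2}$, and $\lambda_{\boldsymbol k}(0)=0$ when $|\boldsymbol k|$ is odd.*

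*Proof.* The left side of (6) vanishes if $k_a=0$ or $|\boldsymbol k|=1$. Otherwise obtain $\boldsymbol k'$ by lowering $k_a$ by one. We have $|\zeta_b|\le e^{-(1-\xi_b^2)/8}$ and $|\partial_a\zeta_a|\le2$. Using $e^{-y/8}\le Cy^{-5}$, convexity of $y^{-5}$, and F1,

$$|\partial_a\lambda_{\boldsymbol k}|\le C|\boldsymbol k|\,\mathbb E\Big(\sum_bk_b'(1-\xi_b^2)\Big)^{-5}\le C|\boldsymbol k|^{-4}.$$

Setting every $\xi_b=0$ gives the same bound for $\partial_a\boldsymbol t^{\boldsymbol k}$. For $|\boldsymbol k|\le K$, the estimates $|\zeta_b-t_b|\le|\xi_b|$ and $|\partial_a\zeta_a-1|\le2|\xi_a|$ bound the left side of (6) by $C_Kd^{-1/2}$. Thus (6) holds with $\epsilon_d=\inf_K(C/K+C_Kd^{-1/2})$, which tends to zero.

The value $\lambda_{\boldsymbol k}(0)$ is zero unless every $k_a$ is even, and it is nonpositive when $|\boldsymbol k|=2$. For $|\boldsymbol k|=2j\ge4$ it is at most $M_j=\prod_{r=0}^{j-1}\frac{2r+1}{d-1+2r}$, because these factors increase in $r$ and decrease in $d$. Since $(2j+1)^2\le(d-2)j^2$, the sequence $j^2M_j$ is nonincreasing for $j\ge2$. Hence $j^2M_j\le12/(d^2-1)$. □

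Realize $x_a=G_a/\|G_a\|$ with independent standard Gaussian vectors $G_a$. Functions on $\Omega$ then become functions on Gaussian space. Let $R_{\boldsymbol k}$ be $\prod_a\|G_a\|^{k_a}$ divided by its $L^2$ norm. For a polynomial $u$ on $\Omega$, put $\hat u=\sum_{\boldsymbol k}R_{\boldsymbol k}u_{\boldsymbol k}$.

**Lemma B.2** (Gaussian lift). *The map $u\mapsto\hat u$ is an $L^2$ isometry that sends the range of $\Pi_k$ into the $k$th chaos. Fix $K$ and let $d\to\infty$. Uniformly over $u$ of degree at most $K$, over $f:\Omega\to[-1,1]$, and over $k\le K$,*

$$\|\hat u-u\|_2=o(1)\|u\|_2,\qquad\|u\|_4\le C_K\|u\|_2,\qquad V_k(f)\ge(1-o(1))\|\Pi_kf\|_2^2.$$

*Proof.* The radii are independent of $x$, and $R_{\boldsymbol k}u_{\boldsymbol k}$ is a homogeneous harmonic polynomial. This proves the first assertion.

For $|\boldsymbol k|\le K$ at most $K$ radii occur in $R_{\boldsymbol k}$, so $\beta_{\boldsymbol k}=\mathbb ER_{\boldsymbol k}\to1$ uniformly. The first estimate follows from $\|\hat u-u\|_2^2=\sum2(1-\beta_{\boldsymbol k})\|u_{\boldsymbol k}\|_2^2$. The second follows from F3 and $u=\mathbb E[\sum\beta_{\boldsymbol k}^{-1}R_{\boldsymbol k}u_{\boldsymbol k}\mid x]$. The third follows from Cauchy–Schwarz and $\langle f,\widehat{\Pi_kf}\rangle=\sum_{|\boldsymbol k|=k}\beta_{\boldsymbol k}\|f_{\boldsymbol k}\|_2^2$. □

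In particular, the lift $\hat Z=\sum_a\alpha_a\langle v_a,G_a\rangle$ of a unit form is standard Gaussian. Unit forms are therefore uniformly asymptotically normal as $d\to\infty$.

### B.4 Estimates Near a Decision Boundary

Fix a unit form $Z$, and set

$$h=\operatorname{sign}Z,\quad\omega=\min(|Z|,\tfrac12),\quad\gamma_a=\Gamma(z_a)=\frac{d_a-z_a^2}{d_a-1},\quad\gamma=\Gamma(Z)=\sum_a\alpha_a^2\gamma_a.$$

Convexity gives $1/\gamma\le\sum_a\alpha_a^2/\gamma_a$, so $\|1/\gamma\|_4\le C$ by F1.

**Lemma B.3** (Slab inequality). *Every polynomial $u$ satisfies $\mathbb E[u^2/\gamma]\le C\|u\|_H^2$. Moreover, for $0<b\le1$ and $\chi(z)=(1-|z|/b)_+$,*

$$\mathbb E\big[\chi(Z)(hu-|Z|)_+\big]\le\mathbb E\Big[\mathbf 1_{|Z|<b}\Big(\frac{(hu)_+^2}{2b}+\frac{u^2}{\gamma}+|u|\sqrt{\Gamma(u)/\gamma}\Big)\Big]. \tag{7}$$

*Proof.* Apply F2 to $z_a$ and $F=u^2z_a/\gamma_a$, which lies in $W^{1,1}$ because $d\ge20$. With $Y^2=\mathbb E[u^2z_a^2/\gamma_a]$, we obtain

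$$\Big(1-\frac2{d_a-1}\Big)Y^2=\mathbb Eu^2+2\,\mathbb E\frac{uz_a\Gamma(z_a,u)}{\gamma_a}\le\|u\|_H^2+2Y\|u\|_H.$$

Thus $Y\le C\|u\|_H$. Since $1/\gamma_a\le1+z_a^2/\gamma_a$, averaging with weights $\alpha_a^2$ proves the first claim.

Next,

$$|\Gamma(Z,\gamma)|=\Big|\sum_a\frac{2\alpha_a^3z_a\gamma_a}{d_a-1}\Big|\le\gamma.$$

For Lipschitz $F$, apply F2 to $F/(\gamma+\epsilon)$ and let $\epsilon\to0$. Dominated convergence gives

$$\mathbb E[\Gamma(Z,F)/\gamma]\le\mathbb E[(|Z|+1)|F|/\gamma]. \tag{8}$$

Let $\Psi(z,y)=\int_0^z(y\operatorname{sign}t-|t|)_+\,dt$. Then $|\Psi|\le\frac12(y\operatorname{sign}z)_+^2$ and $|\partial_y\Psi|\le|y|$. For $F=\chi(Z)\Psi(Z,u)$, almost everywhere,

$$\Gamma(Z,F)/\gamma=\chi(Z)(hu-|Z|)_++\chi'(Z)\Psi+\chi(Z)\,\partial_y\Psi\;\Gamma(Z,u)/\gamma.$$

Insert this in (8), and use $|\chi'|\le1/b$ and $|\Gamma(Z,u)|\le\sqrt{\gamma\Gamma(u)}$. □

**Lemma B.4** (Control by the weighted distance). *If $f:\Omega\to[-1,1]$ and $g=h-f$, then*

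$$\|g\|_1^2+\sum_{k\ge0}\frac{\|\Pi_kg\|_2^2}{1+k^2}\le C\,\mathbb E[|g|\omega].$$

*Proof.* Use Lemma B.3 with $b=1$ on $\{|Z|\le1/2\}$, and $(|u|-\frac12)_+\le u^2/2$ elsewhere. This gives $\mathbb E(hu-\omega)_+\le C\|u\|_H^2$ for polynomials $u$. Since $g=|g|h$ and $|g|\le2$,

$$\langle g,u\rangle\le\mathbb E[|g|\omega]+2C\|u\|_H^2.$$

Take $u=(4C)^{-1}\sum_{k\le K}\Pi_kg/(1+k^2)$, apply F2, and let $K\to\infty$. This bounds the series.

The constant functions $u=\pm t$ give $\mathbb E(t-\omega)_+\le2Ct^2$ for $t>0$. Hence $t\|g\|_1\le\mathbb E[|g|\omega]+4Ct^2$, and optimizing over $t$ bounds $\|g\|_1^2$. □

### B.5 Nearly Extremal Propensities

Call a sequence of instances $(\Omega,\boldsymbol\rho,m)$ *critical* if

- $d\to\infty$, $0<\rho\le\sqrt3/2$, and $|\delta|<1$;
- either $\rho d^2\to\infty$ or every $m$ is odd;
- $\mathcal D\le o(\rho)(1-\delta^2)$.

The number $l$ may vary arbitrarily. All limits in this subsection are along a fixed critical sequence.

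Integrate (6) from $0$ to $\boldsymbol t\in[0,\rho]^l$, noting that at most $|\boldsymbol k|$ coordinates contribute. With the bounds on $\lambda_{\boldsymbol k}(0)$, this gives

$$\lambda_{\boldsymbol k}(\boldsymbol t)\le\rho^{|\boldsymbol k|}+o(\rho)|\boldsymbol k|^{-2}. \tag{9}$$

The estimate is uniform over $\boldsymbol k\ne0$ when $\rho d^2\to\infty$. In the odd case it is uniform over odd $|\boldsymbol k|$, and we apply it only to odd functions.

Choose a unit form $Z$ minimizing $\mathbb E|Z|-\langle m,Z\rangle$. Let $L$ be the minimum, and put $h=\operatorname{sign}Z$ and $g=h-m$. The derivative of the objective in a linear direction $Z'$ is $\langle g,Z'\rangle$. The Lagrange condition therefore gives

$$L=\mathbb E[|g||Z|],\qquad\Pi_1g=LZ. \tag{10}$$

**Lemma B.5** (Localization). *Along a critical sequence, $L\to0$ and $\|g\|_2\to0$.*

*Proof.* Let $W_k=\|\Pi_km\|_2^2$. We have $\sum_{k\ge1}W_k\le1-\delta^2$ and $\kappa\ge2\rho/\pi$. Criticality and (9) imply $\sum_{k\ge1}\rho^kW_k\ge(1-o(1))\kappa(1-\delta^2)$. Degrees above $K$ contribute at most $\rho(\sqrt3/2)^K(1-\delta^2)$. Applying Lemma B.2 to the other degrees and then letting $K\to\infty$ yields

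$$S_\rho(m)\ge(1-o(1))\,\kappa\,(1-\delta^2). \tag{11}$$

Choose $t$ so that $\operatorname{sign}(G_1-t)$ has mean $\delta$. Let $I_t(r)$ be the average of the integrand in F4 over $[0,\arcsin r]$. Then $1-\delta^2=I_t(1)$ and $S_\rho(m)\le\kappa I_t(\rho)$. The integrand is nondecreasing, so

$$1-o(1)\le I_t(\sqrt3/2)/I_t(1).$$

This ratio is continuous in $t$, is less than one for $t\ne0$, and tends to zero as $|t|\to\infty$. Hence $t\to0$ and $\delta\to0$.

We claim that $V_1(m)\ge2/\pi-o(1)$. It suffices to check subsequences on which $\rho\to r$. If $r=0$, use (11) and $S_\rho(m)\le\rho V_1(m)+\rho^2$. If $r>0$, the mean-zero function $F=(m-\delta)/(1+|\delta|)$ satisfies $S_r(F)\ge\frac2\pi\arcsin r-o(1)$. By F4, $m$ is within $o(1)$ in $L^2$ of a half-space function. That function's mean tends to zero, so its first-chaos weight tends to $2/\pi$. This proves the claim.

Every unit vector of the first chaos is the lift of a unit form. Some unit form $Z_0$ therefore has $\langle m,\hat Z_0\rangle\ge\sqrt{2/\pi}-o(1)$. Lemma B.2 gives $L\le\mathbb E|Z_0|-\langle m,Z_0\rangle\le o(1)$. Finally, $\|g\|_2^2\le2\|g\|_1\le C\sqrt L$ by Lemma B.4. □

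We next treat the case in which all alignments equal $\rho$. Given $x$, we then have $Z(y)=\rho Z(x)+X\sin\theta$, where $X=\sum_a\alpha_a\sqrt{d_a-z_a^2}\,\xi_a$. Conditionally on $x$, the variable $X$ is symmetric unimodal with variance $\gamma\le d/(d-1)$. Hence, by F5,

$$T_{\rho\mathbf 1}h=\rho\,hw,\qquad w=\rho^{-1}\Pr\big(|X|<|Z|\cot\theta\bigm| x\big)\ge\omega/4.$$

Put $J=\mathbb E[|g|w]$. Lemma B.4 gives

$$\|g\|_1^2+\sum_{k\ge0}\frac{\|\Pi_kg\|_2^2}{1+k^2}\le CJ. \tag{12}$$

**Lemma B.6** (Local gap). *Along a critical sequence, eventually $\kappa-Q_{\rho\mathbf 1}(m)\ge c\rho J$.*

*Proof.* Example 2.2 and $\mathbb Eh=0$ give the exact identity

$$\kappa-Q_{\rho\mathbf 1}(m)=2\rho J-Q_{\rho\mathbf 1}(g). \tag{13}$$

*Step 1: reduction to bounded degree.* Split the expectation in (10) at $|Z|=1/2$. Hölder's inequality and $\mathbb E[|g|\omega]\le1$ give

$$L\le\mathbb E[|g|\omega]+\|g\mathbf 1_{|Z|>1/2}\|_{4/3}\|Z\|_4\le CJ^{3/4}.$$

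Hence $\|\Pi_1g\|_2^2=L^2\le CL^{2/3}J=o(1)J$.

Set $\mu_0=\kappa/\rho$, $\mu_1=0$, and $\mu_k=\rho^{k-1}$ for $k\ge2$. For a fixed $K$, define

$$u=\sum_{k\le K}\mu_k\Pi_kg,\qquad A=\langle g,u\rangle=\sum_{k\le K}\mu_k\|\Pi_kg\|_2^2.$$

By (9) and (12),

$$Q_{\rho\mathbf 1}(g)/\rho\le A+(e_K+o(1))J,\qquad e_K=C\sup_{k>K}(1+k^2)(\sqrt3/2)^{k-1}. \tag{14}$$

Since $\mu_k\le1$, we have $\|u\|_2^2\le A\le\|g\|_2^2\to0$. Since $g=|g|h$ and $|g|\le2$,

$$A\le J+2\,\mathbb E(hu-w)_+. \tag{15}$$

*Step 2: reduction to the boundary.* Fix $0<b<1/2$. On $\{|Z|>b^2\}$ we have $w\ge b^2/4$, so $(hu-w)_+\le64b^{-6}u^4$. By Lemma B.2, this region contributes $o(1)A$ to (15).

On $\{|Z|\le b^2\}$ we have $|Z|\cot\theta\le b$. Given $x$, the variable $X/\sqrt\gamma$ is a unit form on $\prod_a\mathbb S^{d_a-2}$. Its asymptotic normality shows that eventually $\Pr(|X|<b\mid x)\ge2\varphi_0b(1-b)$ for almost every $x$, where $\varphi_0=(2\pi)^{-1/2}$. Concavity in F5 then gives

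$$w\ge\nu|Z|\quad\text{on }\{|Z|\le b^2\},\qquad\nu=2\varphi_0(1-b)/\sin\theta.$$

Also $\chi(Z)\ge1-b$ there. Apply (7) to $u/\nu$. The contribution of this region to $\mathbb E(hu-w)_+$ is at most $((1-b)\nu)^{-1}$ times the right side of (7) for $u$.

Eventually $\Pr(|Z|<b)\le b$. Hölder's inequality gives

$$\mathbb E[\mathbf 1_{|Z|<b}u^2/\gamma]\le b^{1/4}\|u\|_4^2\|1/\gamma\|_4\le C_Kb^{1/4}A.$$

With $\mathbb E\Gamma(u)\le K^2A$, this bounds the last two terms of (7) by $C_Kb^{1/8}A$.

In the first term of (7), replace $(Z,u)$ by $(\hat Z,\hat u)$. This costs $o(1)A$, because $\|u-\hat u\|_2=o(1)\sqrt A$, $\|u\|_4^2\le C_KA$, and the indicators of $0<Z<b$ and $-b<Z<0$ change with probability $o(1)$.

Write $\hat u=U(\hat Z,G')$, where $G'$ collects the Gaussian coordinates orthogonal to $\hat Z$. Hermite expansion in the first variable gives $\|U(z,\cdot)\|_2\le C_K\sqrt A$ and $\|U(z,\cdot)-U(0,\cdot)\|_2\le C_K|z|\sqrt A$ for $|z|\le1$. The positive part of $U$ is integrated over $(0,b)$ and its negative part over $(-b,0)$. The first term of (7) is therefore at most $\frac12\varphi_0\|U(0,\cdot)\|_2^2+(C_Kb+o(1))A$. Altogether,

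$$2\,\mathbb E(hu-w)_+\le\frac{\sin\theta}2\|U(0,\cdot)\|_2^2+(C_Kb^{1/8}+o(1))A. \tag{16}$$

*Step 3: the boundary estimate.* Expand the lift of $\sum_{k\le K}\Pi_kg$ as $\sum_{i,j}H_i(\hat Z)f_{ij}(G')$, with $f_{ij}$ in the $j$th chaos. Then

$$U(0,\cdot)=\sum_{i,j}\mu_{i+j}H_i(0)f_{ij},\qquad A=\sum_{i,j}\mu_{i+j}\|f_{ij}\|_2^2.$$

Orthogonality in $j$ and Cauchy–Schwarz in $i$ give

$$\sin\theta\,\|U(0,\cdot)\|_2^2\le A\sup_j\eta_j,\qquad\eta_j=\sin\theta\sum_{i\ge0}\mu_{i+j}H_i(0)^2.$$

By F3,

$$\eta_0=\frac{1-(2\theta/\pi)\sin\theta}{\cos\theta},\qquad\eta_1=1-\sin\theta,\qquad\eta_j=\rho^{j-1}\quad(j\ge2).$$

The inequality $\eta_0<1$ is equivalent to $\tan(\theta/2)<2\theta/\pi$, which holds on $(0,\pi/2)$ by strict convexity. Also $\eta_0\to2/\pi$ as $\theta\to\pi/2$. Thus $\sup_j\eta_j\le\eta$ on $[\pi/6,\pi/2)$ for an absolute constant $\eta<1$.

*Step 4: choice of constants.* Define $c_1>0$ by $4/(3-\eta)=2-3c_1$. Choose $K$ with $e_K\le c_1$, and then $b$ with $C_Kb^{1/8}<(1-\eta)/4$. By (15) and (16), eventually $A\le J+(1+\eta)A/4$. Thus $A\le(2-3c_1)J$. Equations (13) and (14) now prove the lemma with $c=c_1$. □

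**Lemma B.7** (Unequal alignments). *Let $\Delta_a=\rho-\rho_a$. Along a critical sequence, eventually*

$$\mathcal D\ge c\rho\|m-h\|_1^2+c\sum_a\Delta_a\alpha_a^2.$$

*Proof.* Integrate (6) from $\boldsymbol\rho$ to $\rho\mathbf 1$. We have $\partial_a\boldsymbol t^{\boldsymbol k}\ge0$, and linear functions of $x_a$ have eigenvalue exactly $t_a$. Therefore

$$Q_{\rho\mathbf 1}(m)-Q_{\boldsymbol\rho}(m)\ge\sum_a\Delta_a\langle m,z_a\rangle^2-2\epsilon_d\sum_a\Delta_a\sum_{\boldsymbol k:\,k_a>0}\frac{\|h_{\boldsymbol k}\|_2^2+\|g_{\boldsymbol k}\|_2^2}{|\boldsymbol k|^3}. \tag{17}$$

Since $\sum_{a:k_a>0}\Delta_a\le\rho|\boldsymbol k|$, the terms containing $g$ total at most $C\epsilon_d\rho J$ by (12).

Let $r_a=\langle h,z_a\rangle$ and $Z_a=Z-\alpha_az_a$. The symmetry of $Z_a$, F5, and asymptotic normality of $z_a$ give

$$r_a=\mathbb E\big[|z_a|\Pr(|Z_a|<\alpha_a|z_a|\mid z_a)\big]\ge\tfrac14\alpha_a\,\mathbb E[|z_a|\min(|z_a|,2)]\ge c\alpha_a.$$

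By (10), $\langle m,z_a\rangle=r_a-L\alpha_a$. This is eventually at least $r_a/2$ for every $a$.

The function $f=\operatorname{sign}Z_a$, with $\operatorname{sign}0=0$, does not depend on $x_a$. Hence $h_{\boldsymbol k}=(h-f)_{\boldsymbol k}$ whenever $k_a>0$. Lemma B.4 yields

$$\sum_{\boldsymbol k:\,k_a>0}\frac{\|h_{\boldsymbol k}\|_2^2}{|\boldsymbol k|^3}\le C\langle h-f,Z\rangle=C\big(\alpha_ar_a+\langle h,Z_a\rangle-\mathbb E|Z_a|\big)\le C\alpha_ar_a\le Cr_a^2.$$

The right side of (17) is thus at least $(\frac14-C\epsilon_d)\sum_a\Delta_ar_a^2-C\epsilon_d\rho J$. Add the inequality of Lemma B.6, and use (12) and $r_a\ge c\alpha_a$. □

### B.6 Proof of Theorem 3.1

If $|\delta|=1$, both sides of (3) vanish, so assume $|\delta|<1$. Example 2.2 shows that the stated linear rules attain equality.

**Angles $\theta\ge\pi/6$.** Suppose that, for every integer $j$, the theorem fails in this range with $C_0=j$ and $c_0=1/j$. By (5), the $j$th counterexample either has

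$$\mathcal D<j^{-1}\rho(1-\delta^2)\operatorname{dist}(m)^2,$$

or has $\mathcal D=0$ without being a linear rule of the stated kind. Since $\operatorname{dist}(m)\le2$, a subsequence on which the same alternative (a) or (b) holds is critical.

For large $j$, Lemma B.7 excludes the first possibility. If $\mathcal D=0$, it forces $m=h$ almost everywhere and $\alpha_a=0$ whenever $\rho_a<\rho$. This excludes the second.

**Angles $\theta<\pi/6$.** Choose an integer $n$ with $n\theta\in[\pi/6,\pi/3]$. Put $\theta_a=\arccos\rho_a$ and $\Theta_a=\min(n\theta_a,\pi/2)$.

On the $a$th sphere there is a chain of $n$ steps of angle $\theta_a$ whose endpoints are at angle $\Theta_a$. If $n\theta_a\le\pi/2$, follow a geodesic. Otherwise start at a pole, follow a meridian until the next step would cross the equator, bend that step to land on the equator, and continue along the equator. The bent step exists by continuity: the equator contains a point at distance less than $\theta_a$ from the current position, and a point at distance $\pi/2\ge\theta_a$.

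Apply independent uniform rotations to these chains, obtaining $x^0,\dots,x^n\in\Omega$. Given the chain, draw independent labels with means $m(x^i)$. If the endpoint labels differ, some consecutive labels differ. With $\rho_a'=\cos\Theta_a$, this gives

$$1-p(\boldsymbol\rho')\le n\,(1-p(\boldsymbol\rho)).$$

The largest entry of $\boldsymbol\rho'$ is $\cos n\theta\in[1/2,\sqrt3/2]$, and it occurs exactly in the views with $\rho_a=\rho$. Apply the first case at $\boldsymbol\rho'$ and divide by $n$. This proves (3) after doubling $C_0$ and halving $c_0$. Equality at $\boldsymbol\rho$ forces equality at $\boldsymbol\rho'$, which gives the characterization. □

### B.7 Proof of Proposition 3.2

Put $w_j=x_{2j-1}+ix_{2j}$ and $u=\sum_j\operatorname{Re}w_j^4$, a harmonic polynomial of degree four. The function $m=\operatorname{sign}u$ is even, so its odd-degree components vanish.

It is invariant under $w_j\mapsto iw_j$ for each $j$ separately, and it changes sign when every $w_j$ is multiplied by $e^{i\pi/4}$. Its harmonic components inherit both properties. An even polynomial of degree at most two with the first property is a combination of $1$, the $|w_j|^2$, and, for odd $d$, $x_d^2$. Such a polynomial is fixed by the second map. Hence $\Pi_0m=\Pi_2m=0$.

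For a standard Gaussian vector $G$, Cauchy–Schwarz and independence of radius and direction give

$$\|\Pi_4m\|_2^2\ge\frac{(\mathbb E|u(x)|)^2}{\mathbb Eu(x)^2}\ge\frac{(\mathbb E|u(G)|)^2}{\mathbb Eu(G)^2}\longrightarrow\frac2\pi.$$

The limit follows from the central limit theorem and uniform integrability, since $u(G)$ is a sum of independent, identically distributed, centered variables.

By F1, uniformly for $0\le\rho\le3/d^2$,

$$\lambda_4(\rho)=\rho^4-\frac{6\rho^2(1-\rho^2)}{d-1}+\frac{3(1-\rho^2)^2}{d^2-1}=\frac{3+o(1)}{d^2},$$

and $|\lambda_k(\rho)|\le\mathbb E(\rho^2+\xi^2)^3=O(d^{-3})$ for all $k\ge6$. Therefore

$$2p(\rho)-1\ge\frac2\pi\cdot\frac{3-o(1)}{d^2}.$$

For large $d$, this exceeds $\frac2\pi\arcsin\rho$ throughout $0\le\rho\le(3-\epsilon)/d^2$. □
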